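# The rate of convergence of Zangwill's derivative-free procedure

Claude

*Autonomous unpublished manuscript*

Zangwill's conjugate direction procedure uses only exact line searches and terminates on a positive definite quadratic. This paper determines the dimensions in which it must converge superlinearly. For every $n\ge4$ a counter-example is given in which the function is strongly convex and infinitely differentiable, yet convergence from a suitable initial point and directions is only linear. Zangwill's convergence theorem is then strengthened. Strict convexity is reduced to convexity, and for $n\le3$ convergence is proved superlinear from every start, provided the Hessian is continuous and positive definite near the minimum. Finally, a change in one step is shown to give superlinear convergence for all $n$ under the same hypotheses, without restarts.

## 1. Introduction

Zangwill (1967) repaired the method of Powell (1964) by opening each iteration with a search along a coordinate direction. He proved that the resulting procedure terminates on a positive definite quadratic. He also proved that, for a strictly convex continuously differentiable function, every limit point of a bounded run is optimal. He left the rate of convergence open.

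Termination holds whatever the initial directions, and a smooth function is nearly quadratic close to a non-degenerate minimum. One therefore expects superlinear convergence. The closest work known to us is that of Toint and Callier (1977), who obtained superlinear convergence for a class of procedures of this type, conditional on good behaviour of the run. Other authors changed the method. Brent (1973) introduced restarts and random steps, Mifflin (1975) gave a superlinear approximate Newton method, and Coope and Price (2000) combined conjugate directions with grids to obtain convergence without convexity. We know of no earlier result deciding the question for Zangwill's own procedure under hypotheses on the function alone.

Section 2 shows that the expectation is false in four or more variables. The conjugate gradient method without restarts can also converge linearly (Crowder and Wolfe, 1972), but that already happens on a quadratic, where Zangwill's procedure cannot fail. Our function differs from a quadratic by a term whose derivatives all vanish at the minimum. It is not analytic, and the initial point and directions are specially chosen.

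Section 3 extends Zangwill's convergence theorem to convex functions and supplies rates. In particular it shows that the expectation is true in two and three variables. Section 4 removes the cause of the failure in higher dimensions.

Throughout, $E^n$ is Euclidean $n$-space, $n\ge2$, and all line searches are exact.

## 2. A counter-example in four or more variables

Let $c_1,\ldots,c_n$ be the coordinate directions. To *search* along $d$ is to move to a minimum of $f$ on the line through the current point in the direction $d$. Such minima are supposed to exist. If the current point is already one of them we stay there, and call the search *null*.

*Zangwill's Procedure*

Initialization: Given a point and unit directions $d_{1-n},\ldots,d_0$, search along $d_0$ and call the result $x_1$.

Iteration $k$, for $k=1,2,\ldots$:

Step (i): From $x_k$ search along the coordinate directions in cyclic order until one search is not null. Begin where the previous iteration left off, or at $c_1$ if $k=1$. If $n$ successive searches are null, stop.

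Step (ii): Search along $d_{k-n},\ldots,d_{k-1}$ in turn, reaching $z_k$. Create the direction $d_k=(z_k-x_k)/\|z_k-x_k\|$. Make a *closing search* along $d_k$, reaching $x_{k+1}$.

In Zangwill's notation $x_k=p_{n+1}^{k-1}$, $z_k=p_n^k$ and $d_k=\xi_{n+1}^k$. The lengths and signs of directions are immaterial. By a linear change of variables we may therefore let any basis of $E^n$ serve as $c_1,\ldots,c_n$.

**Theorem 1:** Let $n\ge4$. There is an infinitely differentiable $f$ on $E^n$, whose Hessian has all its eigenvalues between two positive constants, with the following property. For some initial point and some linearly independent initial directions the procedure never stops, and
$$\|x_k-x^*\|\ge c\,4^{-k/n}\quad\text{for all }k,$$
where $x^*$ is the optimal point and $c>0$. Moreover $f$ agrees with a quadratic to infinite order at $x^*$.

PROOF: We first prescribe a run, with a gradient at each of its points, and afterwards build $f$. This order of construction is familiar from Powell (1984). The idea is that a minute coordinate step passes the test in step (i). The iteration then makes almost no progress, but it still displaces a stored direction.

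Write $Q_d$ for the orthogonal projection onto the hyperplane orthogonal to $d$.

*(a) The geometry.* Let $m=5$ if $n=5$, and $m=4$ otherwise. Put $q=n-m$, so that $q=0$ or $q\ge2$. Split $E^n$ into orthogonal subspaces $V$ and $D$ of dimensions $m$ and $q$.

Take a basis of unit vectors $v_j$ of $V$, with indices modulo $m$, such that
$$v_j\cdot v_{j+1}=\tfrac12,\qquad v_j\cdot v_{j+2}=\tfrac14 .$$
The inverse of the prescribed Gram matrix is a positive multiple of the circulant matrix with first row
$$(4,-2,1,-2)\quad\text{or}\quad(21,-9,1,1,-9).\tag{1}$$
The first has eigenvalues $1,3,9,3$ and the second is diagonally dominant, so the $v_j$ exist. Let $b_j$ be the dual basis of $V$. Its inner products are proportional to the entries in (1).

Let $g_1,\ldots,g_q$ be an orthonormal basis of $D$, and put $h_i=g_i+\sum_l g_l$. The coordinate directions, in order, are
$$b_0,\ b_{-1},\ \ldots,\ b_{1-m},\ h_1,\ \ldots,\ h_q .$$

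Put $X_j=2^{-j}v_j$. Let $w_j$ be the unit vector along $2v_{j-1}-v_j$, which is parallel to $X_{j-1}-X_j$. Let $S_j$ be the subspace of $V$ orthogonal to $v_j$ and $v_{j+1}$. Then
$$w_j\in S_j,\qquad w_j\perp S_{j-1},\qquad S_{j-1}=\operatorname{span}(b_{j-2},\ldots,b_{j-m+1}).\tag{2}$$
In particular $S_{j-1}$ and $w_j$ together span the vectors of $V$ orthogonal to $X_j$.

The run is divided into stages. Stage $j\ge1$ begins at $X_j$ with *short* iterations, which hardly move the point. They create an orthonormal basis $u_1,\ldots,u_{m-2}$ of $S_j$ with
$$u_1=b_{j-2}/\|b_{j-2}\|+O(\eta_j),\qquad u_{m-2}=w_j+O(\eta_j),\tag{3}$$
where $\eta_j>0$ is as small as we please. The stage ends with a *long* iteration leading to $X_{j+1}$. Whenever $h_1,\ldots,h_q$ fall due, they give $q$ further short iterations, creating $g_1,\ldots,g_q$.

No search in step (i) will be null. Thus the stored directions are always those created in the preceding cycle of coordinates. With bars denoting the $u_i$ of stage $j-1$, the schedule is as follows.

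| COORDINATE | STORED DIRECTIONS LYING IN $V$, IN ORDER | DIRECTION CREATED |
|---|---|---|
| $b_{j-2}$ | $w_{j-1},\bar u_1,\ldots,\bar u_{m-2},w_j$ | $u_1$ |
| $b_{j-3}$ | $\bar u_1,\ldots,\bar u_{m-2},w_j,u_1$ | $u_2$ |
| $b_{j-4}$ (only if $m=5$) | $\bar u_2,\bar u_3,w_j,u_1,u_2$ | $u_3$ |
| $b_j$ (long) | $\bar u_{m-2},w_j,u_1,\ldots,u_{m-2}$ | $w_{j+1}$ |

Every stored direction, and the coordinate of every short iteration, is orthogonal to $X_j$. Searches along the $g_i$ are null while the gradient lies in $V$, and are then not mentioned. We verify the schedule by induction.

*(b) The long iteration.* Here the prescribed gradient at $x$ is $x$, with one small correction. Step (i) leads to
$$Y_j=X_j-\lambda b_j,\qquad \lambda=X_j\cdot b_j/\|b_j\|^2\ne0 .$$
Both $X_j$ and $b_j$ are orthogonal to $w_{j-1}$. By (3), adding an $O(\eta_{j-1})$ multiple of $w_{j-1}$ to the gradient at $Y_j$ makes the search along $\bar u_{m-2}$ null. This correction keeps that gradient orthogonal to $b_j$.

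The search along $w_j$ leaves $Y_j$, since $X_j\cdot w_j=0$ and $b_j\cdot w_j\ne0$. Together with the searches along the $u_i$ it leads to
$$Z_j=X_j-\lambda\Pi b_j,$$
where $\Pi$ is the orthogonal projection onto the plane of $v_j$ and $v_{j+1}$. The vector $\Pi b_j$ is non-zero and orthogonal to $v_{j+1}$, and hence parallel to $w_{j+1}$. So $w_{j+1}$ is created, and the closing search ends at $X_{j+1}$. That search is not null, because $\|\Pi b_j\|<\|b_j\|$.

We note for later use that
$$\|X_j\|>\|Y_j\|>\|Q_{w_j}Y_j\|\ge\|Z_j\|>\|X_{j+1}\|,\tag{4}$$
with ratios independent of $j$.

*(c) Rules for the short iterations.* In these iterations the prescribed gradient is $X_j+r$, where $r$ is a small *residual*, initially zero.

Rule 1: A search along $d\perp X_j$ replaces $r$ by $Q_dr$, and changes the point by the same vector as it changes $r$.

Rule 2: When a non-null search along $d$ has just made $r=0$, we may reset $r$ at that point to an arbitrarily small multiple of any chosen vector orthogonal to $d$. We call this an *impulse*. The arrival at $X_j$ along $w_j$ is one such occasion.

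Below, $w=w_j$ and $a=b_{j-2}/\|b_{j-2}\|$.

The iteration with coordinate $b_{j-2}$ is prepared by an impulse along $a$. Step (i) removes it, and we give an impulse along $w$. By (2) the next non-null search is the one along $w$, which again makes $r=0$. The direction created is
$$u_1\parallel a+\eta w,$$
where $\eta=\eta_j$ is the ratio of the second impulse to the first. At the end of the search along $w$ we give a *third impulse*, orthogonal to $w$ and specified below. Put $w'=w-\eta a$. Then $w'\perp u_1$ and
$$Q_{u_1}a=-\eta w'/(1+\eta^2).\tag{5}$$

Suppose next that the iteration with coordinate $b_{j-3}$ begins with
$$r\in S_j,\qquad r\cdot b_{j-3}\ne0,\qquad r\cdot w\ne0.\tag{6}$$
Step (i) is then not null. That step and the searches along the $\bar u_i$ remove the component of $r$ in $S_{j-1}$, and leave its component along $w$ unchanged. The search along $w$ is therefore non-null and makes $r=0$. Provided the search along $u_1$ is null, the direction $u_2$ is parallel to the residual in (6).

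*(d) The case $n=4$.* Take the third impulse along $a$. By (5) the closing search along $u_1$ leaves a non-zero multiple of $w'$. This satisfies (6), since $w'\cdot b_{j-3}=-\eta\,a\cdot b_{j-3}\ne0$ by (1). No further impulse is given. Hence $u_2\parallel w'$, condition (3) holds, and the short iterations end with $r=0$.

*(e) The case $n=5$.* Let $a'$ be a unit vector orthogonal to $a$ in the plane of $b_{j-2}$ and $b_{j-3}$. Then $a,a',w$ is an orthonormal basis of $S_j$. We need a vector $y=a+\tau a'$ such that
$$\tau\ne0,\qquad y\cdot b_{j-4}\ne0,\qquad \bar u_1\cdot Q_{b_{j-4}}y=0.\tag{7}$$
If $\bar u_1\parallel b_{j-3}$, then by (1) the solutions of the last equation in this plane are exactly the multiples of $2b_{j-2}+b_{j-3}$. The products of that vector with $b_{j-2}$ and $b_{j-4}$ are proportional to $33$ and $-7$. So (7) has a solution in this case. By (3) and continuity it has a nearby solution when $\eta_{j-1}$ is small.

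Take the third impulse along $a'-\tau a$. By (5) the closing search along $u_1$ leaves a multiple of
$$a'+\frac{\tau\eta}{1+\eta^2}\,w'.\tag{8}$$
This satisfies (6) for small $\eta$, since $a'\cdot b_{j-3}\ne0$.

In the next iteration give an impulse along $a'$ after the search along $w$. The search along $u_1$ is null, so $u_2$ is parallel to (8). The closing search leaves a non-zero multiple of $w'-\tau\eta a'=w-\eta y$.

By (7) the coordinate search along $b_{j-4}$ is not null. It leaves a multiple of $w-\eta Q_{b_{j-4}}y$, whose second term lies in $S_{j-1}$ and is orthogonal to $\bar u_1$. The searches along $\bar u_2,\bar u_3,w$ therefore make $r=0$, and $u_3\parallel w-\eta y$. The three directions created are mutually orthogonal, lie in $S_j$, and satisfy (3).

*(f) The case $n\ge6$.* Here $m=4$, and the iterations with coordinates $h_1,\ldots,h_q$ must be inserted into (d).

Suppose the iteration with coordinate $h_i$ begins with $r$ a non-zero multiple of $g_i$. Step (i) is not null, and gives $r$ a non-zero component along every $g_l$ with $l\ne i$. The searches along the stored $g_l$, of which $g_i$ comes first, make $r=0$. Since $q\ge2$, the last of them is non-null and orthogonal to $g_i$. At its end we give an impulse along $g_i$.

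All searches in $V$ are null, so the direction created is $g_i$. The closing search is non-null and makes $r=0$. Any impulse orthogonal to $g_i$ is now allowed, and for $i<q$ we take it along $g_{i+1}$.

It remains to enter and leave this block. It may follow the long iteration or either of the short iterations of (d). In each case we give an impulse along $g_1$ at the end of that iteration's search along $w$, in place of any impulse prescribed there. No search along a $g_l$ follows within that iteration, so its remaining searches are null and the direction it creates is unchanged.

At the end of the block we give an impulse along $a$, an impulse along $w'$, or no impulse, according as the next coordinate is $b_{j-2}$, $b_{j-3}$ or $b_j$. The run then continues as in (d).

*(g) The start.* Begin with the long iteration from $X_0$. Put $\eta_0=0$, and take the $u_i$ of stage 0 to be $(a,w_0)$ or $(a,a',w_0)$. Use the initial directions
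$$w_{-1},\ b_0/\|b_0\|,\ u_1,\ldots,u_{m-2},\ g_1,\ldots,g_q .$$
The last $n-1$ of these span the hyperplane orthogonal to $v_1$, while $w_{-1}\cdot v_1\ne0$. They are thus linearly independent.

The initialization search is null, as are the first two searches of step (ii). The calculation in (b) gives $w_1$ and $X_1$, with no correction needed.

In the first short iteration $b_0$ stands in place of $w_0$, and the search along it is not null. However $b_0$ is orthogonal to $X_1$ and not parallel to $w_1$. So the search along $w_1$ is still non-null and still makes $r=0$, and the outcome is the same. This completes the induction.

*(h) The function.* Let $\Delta_j$ be the total displacement in the short iterations of stage $j$. It is minus the sum of the impulses of that stage. Put $o_j=-\sum_{i\ge j}\Delta_i$. Translate the short iterations of stage $j$ by $o_j$, and its long iteration by $o_{j+1}$, keeping the prescribed gradients. The pieces now join into one path, and all directions are unchanged.

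Choose constants with $2^j\|Y_j\|<\theta_1<\theta_2<1$. Let $\psi$ be a smooth function equal to 0 below $\theta_1$ and to 1 above $\theta_2$. Define
$$F(x)=\tfrac12\|x\|^2+\sum_{j\ge1}\psi(2^j\|x\|)\,\Delta_j\cdot x .$$
Then $\nabla F(x)=x-o_j$ in the shell $\theta_22^{-j}\le\|x\|\le\theta_12^{1-j}$. For $j=1$ this also holds beyond the outer radius. When the impulses are small enough, this shell contains the points reached in the long iteration of stage $j-1$ and in the short iterations of stage $j$.

Let $\chi$ be smooth, equal to 1 on the unit ball, and zero outside the ball of radius 2. For each impulse or correction $t$, made at a point $p$, add to $F$ the term
$$\chi\big((x-p)/\rho\big)\;t\cdot(x-p).\tag{9}$$
This adds $t$ to the gradient on the *inner ball* $\|x-p\|\le\rho$.

For a correction, and for the first impulse of stage $j$, take $\rho=\gamma2^{-j}$. By (4) a fixed small $\gamma>0$ makes the support lie in the appropriate shell and miss all points reached in long iterations other than $p$. The support of a correction also misses the short iterations.

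For each later impulse take $\rho$ so small that the support lies in the preceding inner ball and contains no earlier point other than $p$. This is possible because the earlier points in that ball have $r\ne0$, whereas $p$ was reached with $r=0$. After choosing $\rho$, choose the impulse with $\|t\|<\rho/2$. Until the next impulse, or the end of the short iterations, the points are $p+r-t$ with $\|r\|\le\|t\|$. They therefore stay inside the inner ball.

Call the resulting sum $f$. It has the prescribed gradient at every point of the run.

Each impulse may be taken as small as we please after its radius and all earlier impulses are fixed. Later impulses only translate the terms (9) already chosen. Thus $\Delta_j$, $\eta_j$ and the correction at $Y_{j+1}$ can also be made as small as we please. Choose the impulses so that the terms arising from stage $j$, including that correction, have derivatives of orders $1,\ldots,j+2$ whose norms total at most $2^{-j-1}$ everywhere.

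The series then converges locally uniformly with all its derivatives, and $\|\nabla^2f-I\|\le\frac12$. Every added term vanishes near the origin. Hence $f-\frac12\|x\|^2$ vanishes there to infinite order, and $x^*=0$.

Each prescribed search ends where the derivative along its line is zero. Since $f$ is strictly convex, the prescribed run is the actual run. Finally, any $n$ consecutive iterations include at most two long ones, and in stage $j$ the distance from the origin is at least $2^{-j-2}$. This gives the stated bound. Q.E.D.

## 3. Convergence of the unaltered procedure

We first remove strict convexity from Zangwill's Theorem 8 and attach global rates to it. Results of this kind for block coordinate descent are due to Grippo and Sciandrone (2000) and to Hong, Wang, Razaviyayn and Luo (2017). The latter also measure progress by the change in the gradient, as we do.

**Theorem 2:** Let $f$ be convex and continuously differentiable, and suppose the points generated lie in a compact set. Then the procedure stops at an optimal point, or all its limit points are optimal.

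Suppose further that the run is infinite and $\nabla f$ has Lipschitz constant $L$. Let $x^*$ be optimal, and put $\phi_k=f(x_k)-f(x^*)$, $R=\sup\|x_k-x^*\|$ and $B=Ln^2(n+2)$. Then
$$\phi_{1+ln}\le 2BR^2/l,\qquad l=1,2,\ldots$$
If $f$ is also strongly convex with modulus $\mu$, then $\phi_{k+n}\le(1-\mu/B)\phi_k$.

PROOF: The procedure stops only where $\nabla f=0$. In an infinite run we claim that the change in the gradient across a search tends to zero.

Take any subsequence of searches whose initial and final points converge, to $y$ and $y'$. The values of $f$ decrease to a limit, so $f(y)=f(y')$. Exactness of the searches gives $\nabla f(y')\cdot(y-y')=0$. The convex function $f(x)-\nabla f(y')\cdot x$ is least at $y'$ and has the same value at $y$. Hence $\nabla f(y)=\nabla f(y')$, and the claim follows by compactness.

Between $x_k$ and $x_{k+n}$ at most $n(n+2)$ searches are non-null, and every partial derivative vanishes at some point reached. Thus $\nabla f(x_k)\to0$. The values of $f$ therefore decrease to the minimum, and every limit point is optimal.

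For a convex function with Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5),
$$f(y)\ge f(y')+\nabla f(y')\cdot(y-y')+\|\nabla f(y)-\nabla f(y')\|^2/(2L).$$
For a search from $y$ to $y'$ the linear term is zero. Sum the changes in the gradient between $x_k$ and $x_{k+n}$ and apply Cauchy's inequality. The square of each partial derivative at $x_k$ is then at most $2Ln(n+2)(\phi_k-\phi_{k+n})$, so
$$\|\nabla f(x_k)\|^2\le2B(\phi_k-\phi_{k+n}).$$
Since $\phi_k\le R\|\nabla f(x_k)\|$, we obtain $1/\phi_{k+n}\ge1/\phi_k+1/(2BR^2)$, which gives the first rate. The second follows from $\|\nabla f(x_k)\|^2\ge2\mu\phi_k$. Q.E.D.

The error in Theorem 1 thus lies between two geometric sequences.

Call $f$ *regular* if it is convex and continuously differentiable, and has an optimal point $x^*$ near which its Hessian exists and is continuous and positive definite. Such a function has bounded level sets and only one optimal point. By Theorem 2, every infinite run converges to $x^*$.

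For the local analysis change variables so that $x^*=0$ and $\nabla^2f(0)=I$, and rescale all directions to unit length. Put
$$e_k=\|x_k\|,\qquad s_k=\|z_k-x_k\|,\qquad \omega_k=\max_{\|x\|\le2e_k}\|\nabla^2f(x)-I\| .$$
Then $\omega_k\to0$, and $\omega_k=O(e_k)$ if the Hessian is Lipschitz near $x^*$. For $y$ near the origin,
$$f(x)\le f(y)\quad\text{implies}\quad\|x\|\le2\|y\|.\tag{10}$$
From now on $k$ is large, $\delta=\omega_ke_k$, and implied constants depend only on $f$ and $n$. The following estimates will serve in Section 4 as well.

**Theorem 3:** Let $f$ be regular and $l\ge k$.

(a) If a search along $d$ ends at a point $y$ which is $x_k$ or a later point, then $d\cdot y=O(\delta)$.

(b) $d_{l-1}\cdot d_l=O(\omega_k)$.

(c) If $d$ is the direction of any search between $x_l$ and $z_l$, null or not, then $d\cdot\nabla f(x_l)=O(\sqrt{e_ls_l})$.

PROOF: By (10), $\nabla f(y)=y+O(\delta)$ at all the points concerned, which gives (a).

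Both $x_l$ and $z_l$ end searches along $d_{l-1}$. Hence $d_{l-1}\cdot H(z_l-x_l)=0$, where $H$ is the mean Hessian on the segment joining them. Dividing by $s_l$ gives (b), however small $s_l$ may be.

Convexity gives $f(x_l)-f(z_l)\le\|\nabla f(x_l)\|s_l=O(e_ls_l)$. Near the origin a search of length $\lambda$ lowers $f$ by at least $\lambda^2/4$. There are at most $2n$ searches between $x_l$ and $z_l$, so each ends within $O(\sqrt{e_ls_l})$ of $x_l$. The derivative along $d$ vanishes at one of these end points, and (c) follows. Q.E.D.

**Theorem 4 (Superlinear Convergence):** Let $f$ be regular. From any initial point and directions the procedure either stops at $x^*$ or satisfies
$$e_{k+1}=O(\omega_ke_k)\ \text{ if }n=2,\qquad e_{k+4}=O(\omega_ke_k)\ \text{ if }n=3.$$
If the Hessian is Lipschitz near $x^*$, the right-hand sides are $O(e_k^2)$.

PROOF: Let $l\ge k+1$. Each of $x_l$ and $z_l$ ends a search along $d_{l-1}$. Each also differs by an $O(e_k)$ multiple of $d_{l-1}$ from the end of a search along $d_{l-2}$; for $x_l$ that point is $x_{l-1}$. By Theorem 3(a) and (b),
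$$y\cdot d_{l-1}=O(\delta),\qquad y\cdot d_{l-2}=O(\delta)\qquad\text{for }y=x_l,\ z_l,\tag{11}$$
and the two directions are nearly orthogonal. Taking $l=k+1$ settles the case $n=2$.

Let $n=3$, and suppose $e_{k+4}\ge M\delta$ with $M\ge1$. We show that $M$ is bounded. For $l=k+1,k+2,k+3$ let $\nu_l$ be a unit normal to $d_{l-1}$ and $d_{l-2}$. By (11),
$$x_l=\pm e_l\nu_l+O(\delta),\qquad z_l-x_l=\pm s_l\nu_l+O(\delta).$$
Since $s_l\le3e_l$, the line through $x_l$ and $z_l$ passes within $O(\delta e_l/s_l)$ of the origin. The point $x_{l+1}$ minimizes $f$ on this line, so (10) gives $e_{l+1}=O(\delta e_l/s_l)$.

By (10) again, $e_l$ and $e_{l+1}$ are at least $M\delta/2$. Therefore $s_l=O(e_l/M)$. As $\nabla f(x_l)=\pm e_l\nu_l+O(\delta)$, Theorem 3(c) yields
$$d\cdot\nu_l=O(M^{-1/2})\tag{12}$$
for every direction $d$ searched between $x_l$ and $z_l$.

Apply (12) with $d=d_{l-3}$ and $l=k+2,k+3$. Then $\nu_l$ is orthogonal to $d_{l-2}$ and nearly orthogonal to $d_{l-3}$, so
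$$\nu_l=\pm\nu_{l-1}+O(M^{-1/2}).$$
Every coordinate direction is searched in at least one of the three iterations. Hence (12) gives $c_i\cdot\nu_{k+1}=O(M^{-1/2})$ for $i=1,2,3$. The $c_i$ form a basis and $\nu_{k+1}$ is a unit vector, so $M$ is bounded. Q.E.D.

**Corollary 4.1:** Zangwill's procedure stops at $x^*$ or satisfies $\|x_k-x^*\|^{1/k}\to0$, for every regular $f$ and every choice of initial point and directions, if and only if $n\le3$.

PROOF: Combine Theorem 1 with Theorem 4 and the fact that $\omega_k\to0$. Q.E.D.

## 4. A modified procedure

Theorem 3(b) shows that consecutive directions are always nearly conjugate. Conjugacy to older directions can be lost when $s_k$ is much smaller than $e_k$, as in the short iterations of Section 2. Completing the cycle of coordinates prevents this.

*The procedure*

Retain the initialization and step (ii), and replace step (i) by the following.

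Step (i′): From $x_k$ search along $c_1,\ldots,c_n$ in turn. If all these searches are null, stop.

An iteration now takes $2n+1$ searches, whereas Zangwill's takes between $n+2$ and $2n+1$. No parameter is introduced and the directions are never reset. The rate below resembles the $n$-step quadratic rate of Cohen (1972) for restarted conjugate gradients.

**Theorem 5:** The modified procedure satisfies Theorem 2. On a positive definite quadratic it reaches the optimal point in at most $n-1$ iterations. For every $n$, every regular $f$, and any initial point and directions, it either stops at $x^*$ or satisfies
$$e_{k+n-1}=O(\omega_ke_k).$$
If the Hessian is Lipschitz near $x^*$, the right-hand side is $O(e_k^2)$.

PROOF: The proof of Theorem 2 applies, since every partial derivative now vanishes within the first $n$ searches after $x_k$. The proof of Theorem 3 is unchanged. Its part (c) now covers all the coordinate directions, so $e_l=O(\sqrt{e_ls_l})$, that is,
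$$e_l=O(s_l).\tag{13}$$

We prove by induction on $l$ that
$$d_i\cdot x_l=O(\delta)\qquad\text{for }k-1\le i<l\le k+n-1,\tag{14}$$
$$d_i\cdot d_l=O(\delta/e_l)\qquad\text{for }k-1\le i<l\le k+n-2.\tag{15}$$
For $l=k$, (14) is Theorem 3(a). Let $l\le k+n-2$, and assume (14) for $l$ and (15) for all smaller indices.

The last searches before $z_l$ are along $d_{k-1},\ldots,d_{l-1}$. After the one along $d_i$, the product of the current point with $d_i$ is $O(\delta)$. A later search along $d_j$, where $i<j<l$, has length $O(e_l)$, which is $O(e_j)$ by (10). By (15) it changes this product by $O(\delta)$. Thus $d_i\cdot z_l=O(\delta)$.

Subtracting (14), dividing by $s_l$ and using (13) gives (15) for $l$. Now $x_{l+1}-x_l$ is an $O(e_l)$ multiple of $d_l$. This gives (14) for $l+1$, the case $i=l$ being Theorem 3(a). The induction is complete.

Put $l=k+n-1$. By (15) and (10), the $n$ unit vectors $d_{k-1},\ldots,d_{l-1}$ have mutual products $O(\delta/e_l)$. If $e_l$ exceeds a sufficiently large constant multiple of $\delta$, their Gram matrix is within $\frac12$ of the identity, and (14) forces $e_l=O(\delta)$. In either case $e_l=O(\delta)$, as required.

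For a positive definite quadratic all these estimates hold from $k=1$ with $\delta=0$. If the procedure has not stopped earlier, $x_n$ is then orthogonal to an orthonormal basis, and so $x_n=x^*$. Q.E.D.
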